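# Best-Reply Matching in Large Random Games with Three or More Players

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the myopic adjustment process of Kosfeld *et al.* (2002) in games with $n\ge3$ players and $m\ge2$ pure strategies each, where best replies are drawn independently and uniformly at random. With probability tending to one as the number $m^n$ of strategy profiles grows, the game has exactly one best-reply matching equilibrium that is not a strict Nash equilibrium. This equilibrium is completely mixed and nearly uniform. Under the continuous time limit of the process it attracts every initial state other than the strict Nash equilibria. From any such state, the stochastic process with a small step size is likely to approach the mixed equilibrium and stay near it for exponentially many periods. Yet if the game has strict Nash equilibria, the stochastic process almost surely converges to one of them, although all of them are unstable in continuous time. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

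## 1 Introduction

In this paper, we ask where myopic adjustment leads when a game has more than two players. The process we consider is due to Kosfeld *et al.* (2002). In each period the players draw pure strategies from their mixed strategies, and each then shifts a fixed fraction of probability to a best reply to what the others did. The steady states of the continuous time limit are the best-reply matching equilibria of Droste *et al.* (2003), in which a strategy is played exactly as often as it is the best reply.

For two players the picture is complete. The continuous time limit is linear, and an argument of Hofbauer, reported in the appendix of Kosfeld *et al.*, shows that every trajectory converges. The equilibria form a convex set with one extreme point for each minimal curb set. With three or more players the system is nonlinear and convergence can fail, as an example in Section 5 illustrates. Kosfeld *et al.* give no stability results for this case. We therefore ask how many best-reply matching equilibria *most* games have, and which of them the adjustment process finds.

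We answer both questions for games with $n\ge3$ players, $m\ge2$ strategies per player, and unique best replies, counting all best-reply structures equally. The main result, Proposition 9, holds in a share of these games that tends to one as $m^n\to\infty$, whether it is $n$ or $m$ or both that grow. Apart from its strict Nash equilibria, such a game has exactly one best-reply matching equilibrium, and this equilibrium is nearly uniform. Every trajectory of the continuous time limit converges to it, unless the trajectory starts at a strict Nash equilibrium. The time needed for a given accuracy is at most logarithmic in $nm$ and in the inverse of the initial distance to the strict Nash equilibria.

It is not surprising that random best replies to nearly uniform play are again nearly uniform. The difficulty is that the result covers every initial state, including states chosen with knowledge of the game. A player's best reply may well be constant on many strategies of an opponent, so adjustment can concentrate probability as well as spread it. We must exclude that play remains concentrated, on a fixed or on a moving set of strategies. The central step, Proposition 7, uses the fact that a small set of strategies contains hardly more best-reply relations than strategies. We divide each relation among the strategies involved and obtain from this division a linear function that decays along the trajectory.

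In the same games, finite time behavior and asymptotic behavior of the stochastic process can be far apart. If there is no strict Nash equilibrium, the stationary distributions concentrate at the mixed equilibrium as the step size vanishes. If there is one, which happens in a limiting share $1-1/e$ of games, the process almost surely ends at a strict Nash equilibrium, all of which are unstable in continuous time.

The continuous time limit is the multipopulation sampling best response dynamic with samples of size one. Oyama *et al.* (2015) prove almost global convergence of sampling best response dynamics to iterated $p$-dominant equilibria, under conditions on the sample sizes. That strict equilibria can be unstable under sampling dynamics, because deviations breed further deviations, is known from Sethi (2000) and Sandholm *et al.* (2020). Lemma 5 uses their mechanism. Our result needs no dominance structure and identifies the limit of every trajectory.

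The closest work on random games is that of Johnston *et al.* (2023, 2026). They determine the limiting share of games in which best-reply paths lead from every non-equilibrium profile to every pure Nash equilibrium, and deduce convergence of best-reply dynamics with inertia. Karelas *et al.* (2026) describe the best-reply cycles of random two-player games. These results concern dynamics on the finite set of pure profiles. For dynamics on mixed profiles, Sanders *et al.* (2018) find by simulation and methods of statistical physics that experience-weighted attraction learning tends to become chaotic as players are added. We know of no earlier global convergence theorem for best-reply matching in random games with more than two players.

Two of our tools are borrowed. Passing from counts on product sets to bounds on a multilinear form, as in Lemma 8, is a familiar method for random hypergraphs and tensors (Friedman and Wigderson, 1995; Zhou and Zhu, 2021). We give a direct argument because $n$ is not fixed. Assigning the edges of a sparse graph to their vertices goes back to Hakimi (1965).

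Section 2 presents the model, and Section 3 collects the properties shared by most large games. Section 4 shows that play disperses in finite time. Section 5 contains the main result, Section 6 turns to the stochastic process, and Section 7 offers some closing remarks. The counting arguments are in the appendix.

## 2 Model

The set of players is $N=\{1,\dots,n\}$, with $n\ge3$. Player $i$ has a set $S_i$ of $m\ge2$ pure strategies. We take these sets to be disjoint and write $S=\prod_iS_i$ and $V=\bigcup_iS_i$. The size of the game is measured by
$$\ell=\ln|S|=n\ln m .$$
Note that $n\le2\ell$.

Each player $i$ has a unique best reply $b_i(s_{-i})$ to each pure profile $s_{-i}$ of the opponents. Let $b(s)=(b_i(s_{-i}))_{i\in N}$. Nothing else about preferences matters, so we identify a game $G$ with $b$. The fixed points of $b$ are the strict Nash equilibria, and $NE(G)$ denotes the set of these. A nonempty product set $C\subset S$ is a *curb set* if $b(C)\subset C$. This is the pure-strategy version, used by Kosfeld *et al.*, of the notion of Basu and Weibull (1991).

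Let $\Delta$ be the set of mixed-strategy profiles. We view $\sigma\in\Delta$ as a function on $V$ whose restriction $\sigma_i$ to $S_i$ is a probability distribution. For $s\in S$ and $U\subset V$ we write $\sigma(s)=\prod_i\sigma(s_i)$ and $\sigma(U)=\sum_{v\in U}\sigma(v)$. We use the norm $\|\sigma\|=\max_i\|\sigma_i\|_2$.

Fix a step size $0<\theta<1$. Given the state $X^k\in\Delta$ in period $k$, an outcome $s^k$ is drawn with probability $X^k(s^k)$, and
$$X_i^{k+1}=(1-\theta)X_i^k+\theta\,\mathbf 1_{b_i(s^k_{-i})}\qquad(i\in N).\tag{1}$$
For $v\in S_i$, the probability that $v$ is the best reply is
$$r(\sigma)(v)=\sum_{s_{-i}:\,b_i(s_{-i})=v}\ \prod_{j\ne i}\sigma(s_j).\tag{2}$$
The continuous time limit of (1) is the dynamical system
$$\dot\sigma^t=r(\sigma^t)-\sigma^t.\tag{3}$$
Precisely, if $X^0=\sigma^0$, then $X^k\to\sigma^t$ in probability as $\theta\to0$ and $k\theta\to t$. Up to a rescaling of time, this is Proposition 1 of Kosfeld *et al.*

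**Definition 1** *A profile $\sigma\in\Delta$ is a best-reply matching equilibrium if $r(\sigma)=\sigma$. We write $BRM(G)$ for the set of these profiles.*

Solutions of (3) stay in $\Delta$ and satisfy
$$\sigma^t=e^{-t}\sigma^0+\int_0^te^{-(t-t')}r(\sigma^{t'})\,dt'.\tag{4}$$
Since (2) is a homogeneous polynomial of degree $n-1$ with nonnegative coefficients, (4) gives the coordinatewise inequalities
$$\sigma^{t+t'}\ge e^{-t'}\sigma^t\quad(t'\ge0),\qquad\qquad\sigma^{t+1}\ge e^{-n}\big(\sigma^t+r(\sigma^t)\big).\tag{5}$$

Finally, let $d(s,a)$ be the number of players whose strategies differ in the pure profiles $s$ and $a$. Its expectation when $s$ is drawn from $\sigma$ is $d_a(\sigma)=\sum_i(1-\sigma(a_i))$, and $\sigma(a)\ge1-d_a(\sigma)$.

## 3 The Best-Reply Structure of Large Games

For given $n$ and $m$ there are finitely many games. Drawing one uniformly means drawing all values $b_i(s_{-i})$ independently and uniformly. The same distribution arises if all payoffs are independent draws from one atomless distribution.

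A *link* is a pair $\lambda=(i,s)\in N\times S$ with $s_i=b_i(s_{-i})$. Its *members* are $s_1,\dots,s_n$. We call $s_i$ its *output* and the other members its *inputs*. The *weight* of the link is $\sigma[\lambda]=\prod_{j\ne i}\sigma(s_j)$, so that $r(\sigma)(v)$ is the total weight of the links with output $v$. A set $U\subset V$ *holds* a link if it contains all its members. For $A\subset S$, let $\nu_i(A)$ be the number of links $(i,s)$ with $s\in A$.

**Definition 2** *A game is typical if it has the following properties.*

*(P1) For all $i\ne j$, all $v\in S_i$, and every profile $s_{-ij}$ of the remaining players, at most $\ell$ strategies $s_j$ satisfy $b_i(s_j,s_{-ij})=v$.*

*(P2) For every $i$ and every product set $A\subset S$, $\big|\nu_i(A)-|A|/m\big|\le4\ell\,|A|^{1/2}$.*

*(P3) For every $v\in V$, the number of links with output $v$ differs from $m^{n-2}$ by at most $\ell\,m^{(n-2)/2}$.*

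*(P4) For every $a\in S$, at most one $s\in S$ satisfies both $d(s,a)\le n/100$ and $d(b(s),a)\le n/100$.*

*(P5) If $n\le(\ln\ell)^2$, every $U\subset V$ with $|U|\le\exp(\ell^{1/3})$ holds at most $(1+\ell^{-1/2})|U|$ links.*

The first three properties say that best replies are evenly spread. Property (P4) is useful when there are many players, and (P5) when there are few. There is little slack in (P5), since the $n$ strategies of a strict Nash equilibrium hold $n$ links.

**Proposition 3** *The share of typical games tends to one as $\ell\to\infty$, uniformly in $n\ge3$ and $m\ge2$.*

The proof is in the appendix. From now on $G$ is a fixed typical game with $\ell\ge\ell_0$. Here $\ell_0$ is a sufficiently large *absolute* constant, meaning one that does not depend on $n$, $m$, or $G$. We write $o(1)$ for quantities bounded by a function of $\ell$ alone that tends to zero.

## 4 Behavior in Finite Time

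Throughout this section we fix a solution of (3) with $\sigma^0\notin NE(G)$, and put
$$\xi=\min\big(\{1\}\cup\{d_a(\sigma^0):a\in NE(G)\}\big)>0,\qquad t_1=6\ln(n/\xi).$$
We measure the concentration of play by
$$p(\sigma)=\max_{i\ne j}\prod_{h\ne i,j}\|\sigma_h\|_\infty ,$$
the largest probability with which some $n-2$ players choose a given combination of strategies. We first bound $p(\sigma^t)$ away from one and then show that it becomes small. Derivatives of a maximum or minimum of finitely many smooth functions are taken from the right.

### 4.1. Games with Many Players

With many players, the distance to the nearest pure profile increases until it is proportional to $n$.

**Lemma 4** *If $n\ge1200$, then $p(\sigma^t)\le e^{2-n/400}$ for all $t\ge t_1$.*

**Proof.** Let $D(\sigma)=\min_{a\in S}d_a(\sigma)=\sum_i(1-\|\sigma_i\|_\infty)$, and call $a$ *modal* if it attains the minimum. Every pure profile has probability at most $e^{-D}$, and $p\le e^{2-D}$. It thus suffices to show that $D(\sigma^t)\ge n/400$ for $t\ge t_1$.

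With $s$ drawn from the current state, (3) gives $\dot d_a=E[d(b(s),a)]-d_a$. Let $a$ be modal and put $\gamma=n/100$. By (P4) and Markov's inequality,
$$\Pr\big(d(b(s),a)\le\gamma\big)\le\Pr\big(d(s,a)>\gamma\big)+e^{-D}\le D/\gamma+e^{-D}.$$
Hence $\dot D\ge\gamma(1-e^{-D})-2D$. For $D\le\gamma/4$, concavity yields
$$1-e^{-D}\ge(4D/\gamma)(1-e^{-\gamma/4})\ge3D/\gamma .$$
Therefore $\dot D\ge D$ whenever $D\le n/400$.

Next, $D\ge\xi/4$ at some time in $[0,1]$. Indeed, if $D(\sigma^0)<\xi/4$, then the modal profile $a$ of $\sigma^0$ is not in $NE(G)$. As long as $d_a\le1/4$, this profile remains modal and $\dot d_a\ge\sigma^t(a)-d_a\ge1/2$. So $D$ reaches $1/4$ by time $1/2$.

It follows that $D(\sigma^t)\ge\min\{n/400,\,e^{t-1}\xi/4\}$ for $t\ge1$. For $t\ge t_1$ the minimum is $n/400$. $\square$

### 4.2. Games with Few Players

Now let $n<1200$. Since $\ell_0$ is large and the number of links is an integer, (P5) implies that
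$$\text{every }U\subset V\text{ with }|U|\le n+4\text{ holds at most }|U|\text{ links.}\tag{6}$$

Consider $a\in NE(G)$. A *deviation* is a strategy $c\in S_j\setminus\{a_j\}$ of some player $j$. Its *successors* are those of the strategies $b_i(c,a_{-ij})$, $i\ne j$, that are themselves deviations. For every deviation $c'$, (2) gives
$$r(\sigma)(c')\ge\sigma(a)\sum_{c:\ c'\text{ is a successor of }c}\sigma(c).\tag{7}$$

The set $\{a_1,\dots,a_n,c\}$ holds the $n$ links $(i,a)$, and one more for each $i\ne j$ with $b_i(c,a_{-ij})=a_i$. By (6) there is at most one such $i$. If there is one, we call $c$ *weak*. Thus a weak deviation has $n-2\ge1$ successors, and any other deviation has a successor for each of the $n-1$ other players.

Moreover, *a successor $c'$ of a weak deviation $c$ is not weak*. Otherwise $\{a_1,\dots,a_n,c,c'\}$ would hold $n+3$ links: the links $(i,a)$, one for each of the two weak deviations, and the link that produces $c'$ from $c$.

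**Lemma 5** *If $n<1200$, then $d_a(\sigma^t)\ge1/12$ for all $a\in NE(G)$ and all $t\ge6\ln(1/\xi)$.*

**Proof.** Put $w(c)=2$ for weak deviations and $w(c)=3$ for the others. The sum of $w$ over the successors of $c$ is at least $3$ if $c$ is weak and at least $4$ otherwise. In both cases it is at least $\frac43w(c)$.

Let $z=\sum_cw(c)\sigma^t(c)$, so that $2d_a\le z\le3d_a$. By (7),
$$\dot z\ge\big(\tfrac43\sigma^t(a)-1\big)z .$$
If $z\le1/4$, then $\sigma^t(a)\ge7/8$ and $\dot z\ge z/6$. Since $z\ge2\xi$ initially, we have $z\ge1/4$ for all $t\ge6\ln(1/\xi)$. $\square$

Away from the strict Nash equilibria, $n-2$ players cannot remain close to pure strategies.

**Lemma 6** *For each $3\le n<1200$ there is a number $\rho_n>0$, depending only on $n$, such that $p(\sigma^t)\le1-\rho_n$ for all $t\ge t_1$.*

**Proof.** Suppose that $p>1-\rho$ at some time not before $t_1$. We derive a contradiction for small $\rho$. All constants in this proof depend only on $n$.

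Shift time so that the time in question is $6$. Since $t_1\ge6\ln(1/\xi)+6$, the conclusion of Lemma 5 holds on $[0,6]$. After relabeling the players, there are strategies $a_3,\dots,a_n$ with $\sigma^6(a_h)>1-\rho$. Summing (5) over $S_h\setminus\{a_h\}$ shows that
$$1-\sigma^t(a_h)=O(\rho),\qquad1-r(\sigma^t)(a_h)=O(\rho)\qquad(h\ge3,\ t=0,\dots,5).\tag{8}$$
In particular, we may assume that $\prod_{h\ge3}\sigma^t(a_h)\ge1/2$ at these times.

Call a pair $(s_1,s_2)$ *quiet* if all players $h\ge3$ play best replies in the profile $(s_1,s_2,a_3,\dots,a_n)$. By (8), for $t=0,\dots,5$, a pair drawn from $\sigma_1^t$ and $\sigma_2^t$ is quiet with probability $1-O(\rho)$. There is no $3\times3$ product set of quiet pairs, since its strategies together with $a_3,\dots,a_n$ would hold $9(n-2)>n+4$ links, contrary to (6).

It follows that some $c_0\in S_1\cup S_2$ has $\sigma^0(c_0)>1/12$. If not, make three independent draws from each of $\sigma^0_1$ and $\sigma_2^0$. They are all distinct with probability at least $1/2$, and all nine pairs are quiet with probability $1-O(\rho)$. For small $\rho$ this would produce a $3\times3$ set of quiet pairs.

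Define $c_1,c_2,\dots$ alternately in $S_1$ and $S_2$, letting $c_{k+1}$ be the best reply to $(c_k,a_3,\dots,a_n)$. By (5) and induction,
$$\sigma^t(c_k)\ge\kappa:=\tfrac1{12}(e^{-n}/2)^5\qquad\text{for integers }0\le k\le t\le5.$$
Let $C_i=S_i\cap\{c_0,\dots,c_5\}$ for $i=1,2$. Each pair in $C_1\times C_2$ has probability at least $\kappa^2$ at time $5$, so it is quiet if $\rho$ is small. Thus $c_0,\dots,c_5$ are not all distinct, and $C_1\cup C_2$ contains the whole sequence.

The set $C_1\cup C_2\cup\{a_3,\dots,a_n\}$ therefore has $|C_1|+|C_2|+n-2$ elements and holds at least
$$|C_1|+|C_2|+(n-2)|C_1||C_2|$$
links. By (6), $C_1$ and $C_2$ are singletons, say $\{a_1\}$ and $\{a_2\}$. Hence $a=(a_1,\dots,a_n)\in NE(G)$, and $\sigma^t(a)\ge\kappa^2/2$ for $t=1,2$.

Let $W_k$ be the set of deviations from $a$ that lead to a deviation of player 3 in at most $k$ successor steps, so that $W_0=S_3\setminus\{a_3\}$. Every deviation that is not weak lies in $W_1$. Every weak deviation has a successor that is not weak, so $W_2$ contains all deviations. By (5) and (7),
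$$\sigma^{t+1}(W_{k-1})\ge e^{-n}\sigma^t(a)\,\sigma^t(W_k).$$
Applying this twice and using Lemma 5, we obtain
$$1-\sigma^3(a_3)\ge(e^{-n}\kappa^2/2)^2\,d_a(\sigma^1)\ge\tfrac1{12}(e^{-n}\kappa^2/2)^2.$$
For small $\rho$ this contradicts (8). $\square$

### 4.3. Dispersion of Play

Lemmas 4 and 6 provide an absolute constant $\rho>0$ such that, for every $n\ge3$,
$$p(\sigma^t)\le1-\rho\qquad(t\ge t_1).\tag{9}$$
The next result shows that this small amount of mixing forces a large amount.

**Proposition 7** *There is an absolute constant $K_1$ such that $p(\sigma^t)\le\ell^{-20}$ for all $t\ge t_1+K_1\ln\ell$.*

**Proof.** If $n>(\ln\ell)^2$, the claim follows from Lemma 4. So let $n\le(\ln\ell)^2$ and put $T=\frac1{10}\ln\ell$. Let $\delta=\max_{v\in V}\sigma^t(v)$. Because $n\ge3$, we have $p\le\delta$. It therefore suffices to prove that
$$\dot\delta\le-\rho\delta/2\qquad\text{whenever }t\ge t_1+T\text{ and }\delta\ge\ell^{-20},$$
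for then $K_1=1+40/\rho$ will do.

Fix such a time, and shift time so that it becomes $T$. From here on $\delta$ denotes the value at time $T$. On $[0,T]$ the bound (9) holds, and $\sigma^t\le\ell^{1/10}\sigma^T$ by (5).

First, we choose a set of strategies that receives little probability from outside. The sets
$$\{v:\delta\ell^{-2k}\le\sigma^T(v)<\delta\ell^{-2k+2}\},\qquad k=1,\dots,\lceil\ell^{1/4}\rceil,$$
are disjoint. As $\sigma^T(V)=n$, one of them, say $B$, has $\sigma^T(B)\le n\ell^{-1/4}$. Let $\tau=\delta\ell^{-2k}$ be its lower threshold and $U=\{v:\sigma^T(v)\ge\tau\}$. Then
$$|U|\le n/\tau\le\exp(\ell^{1/3}),\qquad|U\setminus B|\le n/(\ell^2\tau).$$

Let $f^t(v)$ be the total weight at time $t\in[0,T]$ of the links that have output $v$ and some input outside $U$. Such an input has probability at most $\ell^{1/10}\tau$. Once its player and the other inputs are fixed, (P1) leaves at most $\ell$ choices for it. Hence
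$$f^t(v)\le n\ell^{11/10}\tau.\tag{10}$$
Put $F(t)=\sum_{v\in U}f^t(v)$. Then $F(t)\le r(\sigma^t)(B)+n^2\ell^{-9/10}$. By (4), $\int_0^Tr(\sigma^t)(B)\,dt\le e^T\sigma^T(B)$. Consequently
$$\int_0^TF(t)\,dt\le n\ell^{-3/20}+n^2T\ell^{-9/10}=o(1).\tag{11}$$

Second, we divide each link held by $U$ among its members. By (P5), any $q$ of these links have at least $q/(1+\ell^{-1/2})$ members altogether. By the fractional form of Hall's theorem (Gale, 1957), each link can then be divided into nonnegative shares, one for each member and summing to one, such that no strategy receives more than $1+\ell^{-1/2}$ in total. Let $g_{\rm in}(v)$ be the total that $v$ receives as an input and $g_{\rm out}(v)$ the total it receives as an output. These numbers do not depend on $t$. Define
$$y(t)=\sum_{v\in U}g_{\rm in}(v)\,\sigma^t(v).$$

The weight of a link $\lambda$ satisfies
$$\sigma[\lambda]\le r(\sigma)(v)\ \text{ if }v\text{ is its output},\qquad\sigma[\lambda]\le p(\sigma)\,\sigma(v)\ \text{ if }v\text{ is an input}.\tag{12}$$
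The links held by $U$ have total weight $r(\sigma^t)(U)-F(t)$. Splitting each weight according to the shares and using (9) and (12), we get
$$r(\sigma^t)(U)-F(t)\le\sum_{v\in U}g_{\rm out}(v)\,r(\sigma^t)(v)+(1-\rho)\,y(t).$$
Since $g_{\rm out}\le1+\ell^{-1/2}-g_{\rm in}$ and $r(\sigma^t)(U)\le n$, this implies
$$\sum_{v\in U}g_{\rm in}(v)\,r(\sigma^t)(v)\le(1-\rho)\,y(t)+n\ell^{-1/2}+F(t).$$
By (3) the left-hand side is $\dot y+y$. Thus $\dot y\le-\rho y+n\ell^{-1/2}+F$. From $y(0)\le2n$ and (11) we conclude that
$$y(T)\le2n\ell^{-\rho/10}+n\ell^{-1/2}/\rho+o(1)=o(1).$$

Finally, take any $v$ with $\sigma^T(v)=\delta$, and note that $v\in U$. Consider the links held by $U$ that have output $v$, and split their weights at time $T$ according to the shares. Each weight is at most $(1-\rho)\delta$, so the shares of $v$ contribute at most $(1+\ell^{-1/2})(1-\rho)\delta$. By (12), the shares of the inputs contribute at most $p(\sigma^T)\,y(T)\le\delta\,y(T)$. The remaining links with output $v$ contribute at most $n\ell^{-9/10}\delta$, by (10) and $\tau\le\delta\ell^{-2}$. Altogether,
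$$r(\sigma^T)(v)\le(1-\rho+o(1))\,\delta\le(1-\rho/2)\,\delta,$$
which is the required bound on $\dot\delta$. $\square$

## 5 Stability Analysis

Once play is dispersed, (P2) makes $r$ a contraction. For $x>0$, let
$$Q(x)=\{\sigma\in\Delta:\sigma(v)\le x\text{ for all }v\in V\}.$$

**Lemma 8** *For all $\sigma\in\Delta$ and $v\in V$,*
$$|r(\sigma)(v)-1/m|\le4\ell\,p(\sigma)^{1/2}.\tag{13}$$
*For all $\sigma,\tilde\sigma\in Q(x)$,*
$$\|r(\sigma)-r(\tilde\sigma)\|\le8\ell^3x^{(n-2)/2}\,\|\sigma-\tilde\sigma\|.\tag{14}$$

**Proof.** For functions $f_j:S_j\to\mathbb R$, define
$$\Phi_i(f_1,\dots,f_n)=\sum_{s\in S}\Big(\mathbf 1\{s_i=b_i(s_{-i})\}-\frac1m\Big)\prod_jf_j(s_j)$$
and
$$\langle f_j\rangle=\int_0^\infty\Big(|\{f_j>z\}|^{1/2}+|\{f_j<-z\}|^{1/2}\Big)dz .$$
Write each $f_j$ as $\int_0^\infty(\mathbf 1\{f_j>z\}-\mathbf 1\{f_j<-z\})\,dz$. Multilinearity and (P2) then give $|\Phi_i|\le4\ell\prod_j\langle f_j\rangle$.

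For a mixed strategy, $\int_0^\infty|\{\sigma_j>z\}|\,dz=1$, so $\langle\sigma_j\rangle\le\|\sigma_j\|_\infty^{1/2}$ by the Cauchy–Schwarz inequality. Taking $f_i=\mathbf 1_v$ and $f_j=\sigma_j$ for $j\ne i$ proves (13).

If $f\ge0$ has values $f_{(1)}\ge\dots\ge f_{(m)}$, then
$$\langle f\rangle=\sum_kf_{(k)}\big(\sqrt k-\sqrt{k-1}\big)\le\sum_kf_{(k)}/\sqrt k\le(1+\ln m)^{1/2}\|f\|_2 .$$
For arbitrary $f$ it follows that $\langle f\rangle\le(2+2\ln m)^{1/2}\|f\|_2\le\ell^{1/2}\|f\|_2$.

Suppose that $\sigma,\tilde\sigma\in Q(x)$ differ only in the strategy of a player $j\ne i$. Take $f_i=r(\sigma)_i-r(\tilde\sigma)_i$, $f_j=\sigma_j-\tilde\sigma_j$, and $f_h=\sigma_h$ for the other players. As $f_j$ sums to zero, $\Phi_i=\|f_i\|_2^2$. Hence $\|f_i\|_2\le4\ell^2x^{(n-2)/2}\|f_j\|_2$. Changing one player at a time and using $n\le2\ell$ gives (14). $\square$

We can now describe all equilibria and all trajectories.

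**Proposition 9** *There are absolute constants $\ell_0$ and $K$ such that every typical game $G$ with $n\ge3$, $m\ge2$, and $n\ln m\ge\ell_0$ has a completely mixed profile $\sigma^*$ with the following properties.*

*(i) $BRM(G)=NE(G)\cup\{\sigma^*\}$.*

*(ii) Every solution of (3) with $\sigma^0\notin NE(G)$ converges to $\sigma^*$. With $\xi$ as in Section 4,*
$$\|\sigma^t_i-\sigma_i^*\|_1\le(nm)^K\,\xi^{-3}\,e^{-t/2}\qquad(i\in N,\ t\ge0).$$

*(iii) Under (3), $\sigma^*$ is asymptotically stable and every strict Nash equilibrium is unstable.*

*(iv) $|m\,\sigma^*(v)-1|\le m^{-n/10}$ for all $v\in V$.*

*In particular, the share of games satisfying (i)–(iv) tends to one as $m^n\to\infty$ with $n\ge3$.*

**Proof.** Let $x=1/m+\ell^{-8}$ and $Q=Q(x)$. If $1/m\le2\ell^{-8}$, then $x^{n-2}\le3\ell^{-8}$. Otherwise $x\le3/(2m)\le m^{-1/3}$, and again $x^{n-2}\le e^{-\ell/9}\le3\ell^{-8}$. By (14), $r$ has Lipschitz constant at most $1/2$ on $Q$.

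Let $\sigma^0\notin NE(G)$. Proposition 7 and (13) show that $r(\sigma^t)(v)\le1/m+4\ell^{-9}$ for all $v$ and all $t\ge t_1+K_1\ln\ell$. By (4), $\sigma^t(v)\le1/m+5\ell^{-9}<x$ from time
$$t_2=t_1+(K_1+9)\ln\ell$$
onward. If $\tilde\sigma^t$ is another solution that lies in $Q$ for $t\ge t_2$, then (4) and Gronwall's inequality yield
$$\|\sigma^t-\tilde\sigma^t\|\le e^{-(t-t_2)/2}\,\|\sigma^{t_2}-\tilde\sigma^{t_2}\|\le2e^{-(t-t_2)/2}\qquad(t\ge t_2).\tag{15}$$

Applying (15) to the forward time shifts of $\sigma^t$ shows that $\sigma^t$ converges. Its limit $\sigma^*$ is a steady state. Applying (15) to two solutions that start outside $NE(G)$, with the larger of their two values of $t_2$, shows that the limit does not depend on $\sigma^0$. This proves (i).

Taking $\tilde\sigma^t=\sigma^*$ gives $\|\sigma_i^t-\sigma^*_i\|_1\le2\sqrt m\,e^{(t_2-t)/2}$, a bound that is trivial for $t<t_2$. Since $e^{t_2/2}=(n/\xi)^3\ell^{(K_1+9)/2}$ and $\ell\le nm$, (ii) follows.

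All coordinates of $\sigma^*$ are strictly below $x$, so $Q$ contains a ball in $\Delta$ around $\sigma^*$. Within this ball the distance to $\sigma^*$ decreases as in (15). Together with (ii), this proves (iii).

For (iv), let $u\in Q$ be the uniform profile. By (P3), $|r(u)(v)-1/m|\le\ell m^{-n/2}$ for all $v$. The contraction property gives
$$\|\sigma^*-u\|\le2\|r(u)-u\|\le2\ell\,m^{(1-n)/2}.$$
If $n\ge4$, then $|m\sigma^*(v)-1|\le2\ell m^{(3-n)/2}\le2\ell e^{-\ell/8}$. If $n=3$, then $\sigma^*$ and $u$ lie in $Q(3\ell/m)$, and (14) gives
$$\|\sigma^*-r(u)\|\le8\ell^3(3\ell/m)^{1/2}\cdot2\ell/m .$$
In this case $|m\sigma^*(v)-1|\le\ell^5m^{-1/2}=\ell^5e^{-\ell/6}$. Both bounds are below $e^{-\ell/10}=m^{-n/10}$ for large $\ell$, and so $\sigma^*$ is completely mixed.

The last assertion follows from Proposition 3. $\square$

**Remark.** The proposition fails for two players. There the minimal curb sets are the best-reply cycles, whose expected number is $(\frac12+o(1))\ln m$ (Karelas *et al.*, 2026, Theorem 2.3). The dimension of $BRM(G)$ is one less than the number of minimal curb sets (Kosfeld *et al.*, 2002, Section 6). Moreover, a completely mixed equilibrium exists only if $b_1$ and $b_2$ are both bijections.

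Some games must also be excluded when $n=3$. Let the pure strategies of each player be the strings in $\{0,1\}^5$, with positions counted modulo 5. The best reply of players 1 and 2 is to copy the string of player 3. The best reply of player 3 has a zero in position $k+1$ exactly when both opponents have a one in position $k$. Let $x_k,y_k,z_k$ be the probabilities with which players 1, 2, 3 put a one in position $k$. Then (3) implies
$$\dot x_k=z_k-x_k,\qquad\dot y_k=z_k-y_k,\qquad\dot z_{k+1}=1-x_ky_k-z_{k+1}.$$

The fifth iterate of $z\mapsto1-z^2$ is decreasing on $[0,1]$. So this system has a single steady state in $[0,1]^{15}$, with all coordinates equal to $(\sqrt5-1)/2$. The roots of $(\mu+1)^{10}=-(\sqrt5-1)^5$ are eigenvalues of its Jacobian, and one of them has real part
$$(\sqrt5-1)^{1/2}\cos(\pi/10)-1>0.05 .$$
By the center-stable manifold theorem (Shub, 1987, Theorem III.7), the points converging to a steady state that has an eigenvalue with positive real part form a null set. The map $\sigma\mapsto(x,y,z)$ is affine and onto $[0,1]^{15}$. Hence, from Lebesgue-almost every initial state, the solution of (3) does not converge to the set of best-reply matching equilibria. Appending positions that all best replies set to zero gives arbitrarily large games with the same property.

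## 6 Asymptotic Behavior

We return to the stochastic process (1), for a fixed game $G$ as in Proposition 9. Kosfeld *et al.* show that its asymptotic behavior is governed by the minimal curb sets. These can be read off from the deterministic result.

**Lemma 10** *The only curb sets of $G$ are $S$ and the sets $\{a\}$ with $a\in NE(G)$.*

**Proof.** A singleton is a curb set exactly if it is a strict Nash equilibrium. Let $C$ be any other curb set. The profiles supported on $C$ form a closed face of $\Delta$, which $r$ maps into itself. This face is therefore forward invariant under (3). It contains a state outside $NE(G)$, and hence it contains $\sigma^*$. As $\sigma^*$ is completely mixed, $C=S$. $\square$

For small step sizes, $\sigma^*$ describes play far beyond the horizon of the deterministic approximation.

**Proposition 11** *Let $G$ be as in Proposition 9. For every initial state $X^0\notin NE(G)$ and every $\varepsilon>0$ there are $t_0,\alpha>0$ such that*
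$$\lim_{\theta\to0}\Pr\big(\|X^k-\sigma^*\|\le\varepsilon\text{ for all }k\text{ with }t_0/\theta\le k\le e^{\alpha/\theta}\big)=1.$$

**Proof.** We may assume that the $\varepsilon$-ball in $\Delta$ around $\sigma^*$ lies in $Q$. Choose $t_0$ such that the solution of (3) starting at $X^0$ satisfies $\|\sigma^{t_0}-\sigma^*\|<\varepsilon/4$, and let $k_0=\lceil t_0/\theta\rceil$. By the approximation result quoted in Section 2, $\|X^{k_0}-\sigma^*\|\le\varepsilon/4$ with probability tending to one.

Write $X^{j+1}=(1-\theta)X^j+\theta r(X^j)+\theta Z^{j+1}$. The $Z^j$ are martingale differences with coordinates in $[-1,1]$. For $k\ge k_0$,
$$X^k-\sigma^*=(1-\theta)^{k-k_0}(X^{k_0}-\sigma^*)+\theta\sum_{j=k_0}^{k-1}(1-\theta)^{k-1-j}\big(r(X^j)-\sigma^*\big)+M^k,$$
where $M^k=\theta\sum_{j=k_0}^{k-1}(1-\theta)^{k-1-j}Z^{j+1}$.

The squares of the coefficients in $M^k$ sum to at most $\theta$. Azuma's inequality, applied to each coordinate, gives
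$$\Pr(\|M^k\|>\varepsilon/4)\le2nm\exp\big(-\varepsilon^2/(32m\theta)\big).$$
Take $\alpha=\varepsilon^2/(64m)$. With probability tending to one, $\|M^k\|\le\varepsilon/4$ for all $k_0\le k\le e^{\alpha/\theta}$. On the intersection of the two events, induction and the contraction property give $\|X^k-\sigma^*\|\le\varepsilon/4+\varepsilon/2+\varepsilon/4$ for these $k$. $\square$

Whether $\sigma^*$ also describes the long run depends only on the existence of a strict Nash equilibrium.

**Proposition 12** *Let $G$ be as in Proposition 9.*

*(i) If $NE(G)\ne\emptyset$, then for every $\theta\in(0,1)$ and every initial state, $X^k$ converges almost surely to a strict Nash equilibrium.*

*(ii) If $NE(G)=\emptyset$, then the stationary distributions of (1) converge weakly to the point mass at $\sigma^*$ as $\theta\to0$.*

**Proof.** (i) In any state, each player has a strategy with probability at least $1/m$. Start a collection with these $n$ strategies. As long as some profile $s$ made up of collected strategies has a component of $b(s)$ outside the collection, choose such an $s$ and add the components of $b(s)$. After at most $nm$ steps the collection spans a curb set. By Lemma 10, this set contains some $a\in NE(G)$.

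If the chosen profiles are realized in this order, then each strategy, once collected, has probability at least $\beta=\min\{\theta,1/m\}(1-\theta)^{nm}$ until the end of the sequence. The probability that they are realized, and that $a$ is played forever after, is therefore at least
$$\beta^{n^2m}\prod_{k\ge0}\big(1-(1-\beta)(1-\theta)^k\big)^n>0 .$$
On this event $X^k\to a$. The bound does not depend on the state, so the claim follows from Lévy's zero-one law.

(ii) We use a standard argument (cf. Benaïm, 1998). Let $\mu$ be a weak limit of stationary distributions $\mu_\theta$ along a sequence $\theta\to0$. For smooth $\varphi$, stationarity and Taylor's formula give
$$\int\nabla\varphi(\sigma)\cdot(r(\sigma)-\sigma)\,d\mu_\theta=O(\theta),$$
so the corresponding integral with respect to $\mu$ vanishes. Applying this to $\varphi_t(\sigma^0)=\varphi(\sigma^t)$ shows that $\int\varphi_t\,d\mu$ does not depend on $t$. By Proposition 9, $\varphi_t\to\varphi(\sigma^*)$ everywhere on $\Delta$. Hence $\int\varphi\,d\mu=\varphi(\sigma^*)$, and compactness of $\Delta$ completes the proof. $\square$

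The share of games with a pure Nash equilibrium tends to $1-1/e$ as $m^n\to\infty$ (Rinott and Scarsini, 2000). Cases (i) and (ii) therefore cover about 63 and 37 percent of large games, respectively.

## 7 Conclusion

In almost all large games with three or more players, equally many strategies per player, and unique best replies, the continuous time limit of myopic adjustment makes a single prediction. Every trajectory that does not start at a strict Nash equilibrium converges to the same nearly uniform best-reply matching equilibrium. This prediction does not depend on whether strict Nash equilibria exist, although they determine the long run of the stochastic process when they do. The close tie between best-reply matching and minimal curb sets in two-player games thus does not extend to these games.

The result is asymptotic, and our proof gives very large constants $\ell_0$ and $K$. It also relies on independent best replies, so it says nothing about structured classes such as potential games. We leave open how much correlation between the players' preferences is compatible with a unique mixed equilibrium.

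## Appendix

**Proof of Proposition 3.** Draw $b$ uniformly at random. We show that each property fails with probability $o(1)$. We use Bernstein's inequality in the following form: a binomial variable $Z$ with mean $\mu$ satisfies
$$\Pr(|Z-\mu|\ge x)\le2\exp\big(-x^2/(2\mu+x)\big).$$

(P1) There are at most $n^2m^{n-1}\le4\ell^2e^\ell$ choices of $(i,j,v,s_{-ij})$. With $q=\lceil\ell\rceil$, each of them violates (P1) with probability at most $\binom mqm^{-q}\le1/q!$. The product of these bounds is $o(1)$.

(P2) Let $A=\prod_jA_j$ be nonempty and $k=\max_j|A_j|$. Suppose first that $k^2>|A|$ and that (P1) holds. Fixing all coordinates except one with $|A_j|=k$ shows that $\nu_i(A)\le\ell|A|/k$. Also $|A|/m\le|A|/k$. Both numbers thus lie in $[0,\ell|A|^{1/2}]$, as required.

Now suppose that $k^2\le|A|$. The variable $\nu_i(A)$ is binomial with mean $|A|/m\le|A|/k$, and $x=4\ell|A|^{1/2}\le4\ell|A|/k$. A deviation of $x$ therefore has probability at most $2e^{-2k\ell}$. At most $m^{nk}=e^{k\ell}$ product sets have largest side $k$. The total probability is at most $2n\sum_{k\ge1}e^{-k\ell}=o(1)$.

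(P3) The number of links with output $v$ is binomial with mean $\mu=m^{n-2}\ge e^{\ell/3}$. For large $\ell$ we have $\ell\sqrt\mu\le\mu$, so a deviation of $\ell\sqrt\mu$ has probability at most $2e^{-\ell^2/3}$. There are $nm\le e^\ell$ strategies $v$.

(P4) The number of profiles within distance $n/100$ of a given profile is at most
$$m^{n/100}\sum_{k\le n/100}\binom nk\le(100\,e\,m)^{n/100}\le m^{n/10},$$
because $100e<2^9\le m^9$. If $s\ne s'$, then $s_{-i}=s'_{-i}$ for at most one $i$. Hence $(b(s),b(s'))$ takes any given value with probability at most $m^{-(2n-1)}$. Summing over $a$ and over the possible $s$, $s'$, $b(s)$, $b(s')$ bounds the probability of failure by
$$m^{n}\,m^{4n/10}\,m^{-(2n-1)}=m^{1-3n/5}\le e^{-\ell/4},$$
where the last step uses $n\ge3$.

(P5) Let $n\le(\ln\ell)^2$, so that $\ln m\ge\ell/(\ln\ell)^2$. Put $M=\exp(\ell^{1/3})$ and $\eta=\ell^{-1/2}$. There are at most $(nm)^k$ sets $U$ of size $k\le M$. For each of them, at most $nM^n$ pairs $(i,s)$ have all components of $s$ in $U$.

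Any $q$ distinct pairs are all links with probability at most $m^{-q}$, since the corresponding events are either incompatible or independent. Take $q=\lceil(1+\eta)k\rceil$, and note that $nM^n<m$ for large $\ell$. The probability that some set of size $k$ violates (P5) is at most
$$(nm)^k\,(nM^n/m)^{(1+\eta)k}\le\big(n^3M^{2n}m^{-\eta}\big)^k .$$
The logarithm of $n^3M^{2n}m^{-\eta}$ is at most
$$6\ln\ln\ell+2\ell^{1/3}(\ln\ell)^2-\ell^{1/2}/(\ln\ell)^2,$$
which tends to $-\infty$. The sum over $k\ge1$ is therefore $o(1)$. $\square$

## References

Basu, K., and Weibull, J.W. (1991). "Strategy Subsets Closed under Rational Behavior," *Economics Letters* **36**, 141-146.

Benaïm, M. (1998). "Recursive Algorithms, Urn Processes and Chaining Number of Chain Recurrent Sets," *Ergodic Theory and Dynamical Systems* **18**, 53-87.

Droste, E., Kosfeld, M., and Voorneveld, M. (2003). "Best-Reply Matching in Games," *Mathematical Social Sciences* **46**, 291-309.

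Friedman, J., and Wigderson, A. (1995). "On the Second Eigenvalue of Hypergraphs," *Combinatorica* **15**, 43-65.

Gale, D. (1957). "A Theorem on Flows in Networks," *Pacific Journal of Mathematics* **7**, 1073-1082.

Hakimi, S.L. (1965). "On the Degrees of the Vertices of a Directed Graph," *Journal of the Franklin Institute* **279**, 290-308.

Johnston, T., Savery, M., Scott, A., and Tarbush, B. (2023). "Game Connectivity and Adaptive Dynamics," arXiv:2309.10609.

Johnston, T., Savery, M., Scott, A., and Tarbush, B. (2026). "Game Connectivity and Adaptive Dynamics in Many-Action Games," arXiv:2601.05965.

Karelas, G.N., Lugosi, G., and Zhang, R.-R. (2026). "Cycle Structure of Best-Response Dynamics in Random Bimatrix Games," arXiv:2610.29153.

Kosfeld, M., Droste, E., and Voorneveld, M. (2002). "A Myopic Adjustment Process Leading to Best-Reply Matching," *Games and Economic Behavior* **40**, 270-298.

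Oyama, D., Sandholm, W.H., and Tercieux, O. (2015). "Sampling Best Response Dynamics and Deterministic Equilibrium Selection," *Theoretical Economics* **10**, 243-281.

Rinott, Y., and Scarsini, M. (2000). "On the Number of Pure Strategy Nash Equilibria in Random Games," *Games and Economic Behavior* **33**, 274-293.

Sanders, J.B.T., Farmer, J.D., and Galla, T. (2018). "The Prevalence of Chaotic Dynamics in Games with Many Players," *Scientific Reports* **8**, 4902.

Sandholm, W.H., Izquierdo, S.S., and Izquierdo, L.R. (2020). "Stability for Best Experienced Payoff Dynamics," *Journal of Economic Theory* **185**, 104957.

Sethi, R. (2000). "Stability of Equilibria in Games with Procedurally Rational Players," *Games and Economic Behavior* **32**, 85-104.

Shub, M. (1987). *Global Stability of Dynamical Systems*. New York: Springer.

Zhou, Z., and Zhu, Y. (2021). "Sparse Random Tensors: Concentration, Regularization and Applications," *Electronic Journal of Statistics* **15**, 2483-2516.
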